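# The optimal convergence exponent of minimax search for switched control with dwell time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two opposing agents take turns choosing the modes of a deterministic switched system. Each obeys its own minimum dwell time, and the payoff is a discounted sum of bounded rewards. If there are $O(q^h)$ near-optimal sequences of length $h$, with $q>1$, optimistic minimax search has loss $O(n^{-\log(1/\gamma)/\log q})$ after $n$ node expansions, where $\gamma$ is the discount factor. We determine the best possible exponent for all dwell times, assuming at least two modes per agent. A randomized algorithm that does not know $q$ has expected loss at most $n^{-\log(1/\gamma)/\log q_\star+o(1)}$, and no algorithm based on node expansions has a better worst-case exponent. The base $q_\star$ is the limit of a sequence of finite optimization problems, for which we give an error bound. It is smaller than $q$ exactly when $q$ exceeds the growth rate of each single agent's admissible sequences. We also evaluate it asymptotically when both agents have the same, large number of modes.

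*Key words:* Switched systems; dwell time; minimax search; randomized algorithms; lower bounds.

## 1 Introduction

In many switched systems the controller selects one switching signal while an attacker or a disturbance selects another. Actuation and stability requirements often force each signal to stay constant for some time after a switch. This paper asks how quickly the resulting minimax problem can be solved when the dynamics are available only through a simulator.

Buşoniu, Ben Rejeb, Lal, Morărescu and Daafouz [9] solve the problem by optimistic minimax search with dwell time (OMSd). Suppose that the near-optimal tree has $O(\kappa^{h/d})$ nodes at depth $h$, where $d$ is the smaller dwell time, and write $q=\kappa^{1/d}$. For $q>1$, their Theorem 8 bounds the loss after $n$ node expansions by $O(n^{-\log(1/\gamma)/\log q})$.

We replace $q$ by a base $q_\star$ and show that it is optimal in the worst case over these problems, up to $o(1)$ in the exponent (Theorem 12). The result holds for arbitrary, possibly unequal dwell times and at least two modes per agent. The new rate holds in expectation. Randomization is necessary, since we also show that deterministic algorithms cannot improve the exponent of [9] for any $q$ up to the growth rate of the full tree. The gain is strict exactly when $q$ exceeds an explicit threshold. For example, with two modes and dwell time 2 for both agents, the worst-case bound in [9] has base 2, the best deterministic base is $1.618\ldots$, and $q_\star\le1.45$.

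Dwell times make the search tree irregular. For uniform Boolean game trees, visiting children in random order is optimal [18–20]. For irregular trees, even the best rule that finishes one child before starting another can be suboptimal [2]. We therefore define $q_\star$ through arbitrary rules on finite trees with priced leaves. The upper bound then has to learn the prices during the search. The lower bound has to show that hardness multiplies when priced trees are stacked, and to convert prices into actual subtrees.

In planning, OMSd extends the analyses in [7,10] of a variant of B* [8], and the single-agent analysis in [13]. We know of no later improvement of its rate. In query complexity, Ben Daniel [4] recently proved that every AND–OR tree with $K$ leaves requires $\Omega(K^{0.7537})$ randomized queries. This gives a lower bound for each tree, but does not identify the hardest trees allowed by given dwell times. Trees of unknown shape have been treated by quantum algorithms [3]. Queries with known and unknown prices are studied, under competitive criteria, in [11,15].

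Several of our tools are borrowed. Threshold tests are standard in game search [17], and restarts come from [14]. Our composition argument uses the minimax theorem of Ben-David and Blais [5], in the manner of [6], and the soft-minimum potential of Pednekar and Podder [16]. We claim no novelty for that step (Lemma 8), but prove the form we need. The removal of errors in Lemma 9 is related to [1], and the cuts in Lemma 10 resemble those in [3].

Sec. 2 states the problem and Sec. 3 describes the algorithm. Sec. 4 contains the analysis, and Sec. 5 concludes.

## 2 Problem definition

### 2.1 Minimax problem with dwell times

We use the model of [9]. The state follows $x_{h+1}=f(x_h,z_h)$, and step $h$ earns $\gamma^h\rho(x_h,z_h)$, where $\gamma\in(0,1)$ and $\rho\in[0,1]$. The max agent chooses $z_h$ among $N_u$ modes at even steps, and the min agent among $N_w$ modes at odd steps. A mode entered by a switch must be used for at least $d_u$, respectively $d_w$, consecutive decisions of that agent. Both agents are initially free to choose. We assume $N_u,N_w\ge2$ and put $N=\max\{N_u,N_w\}$.

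The admissible finite sequences form a tree. For a node $z$, let $|z|$ be its depth, $l(z)$ the discounted reward along it, and $v(z)$ the minimax value over its admissible infinite continuations. With $\delta(h)=\gamma^h/(1-\gamma)$, we have $0\le v(z)-l(z)\le\delta(|z|)$. The root has value $v^*$. We fix an integer $g$ with $\gamma^g<1/8$.

An algorithm learns about $f$ and $\rho$ only by *expanding* nodes, which reveals the states and rewards of their children. After at most $n$ expansions it returns a nonempty sequence $\hat z$. Its *loss* is $|v^*-v(\hat z)|$. Let

$$\mathcal T_h^*=\{z:\ |z|=h,\ \ |v^*-v(y)|\le\delta(h)\text{ for every prefix }y\text{ of }z\},$$

and let $\mathcal P(q,C)$ be the class of problems with $|\mathcal T^*_h|\le Cq^h$ for all $h$. This is Definition 5 of [9] with $q=\kappa^{1/d}$ and $d=\min\{d_u,d_w\}$. OMSd returns a sequence together with a certified bound on its loss. By [9, Theorem 8], this bound is $O(n^{-\log(1/\gamma)/\log q})$ if $q>1$, and $O(\gamma^{n/C})$ if $q=1$.

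When the max agent is free to switch, its number of admissible continuations of length $k$ satisfies $a_k=a_{k-1}+(N_u-1)a_{k-d_u}$, with $a_k=1$ for $k\le0$. So $a_k=\Theta(\lambda_u^k)$, where $\lambda_u>1$ solves $\lambda^{d_u}=\lambda^{d_u-1}+N_u-1$. Define $\lambda_w$ likewise, and set

$$q_c=\sqrt{\max\{\lambda_u,\lambda_w\}},\qquad q_{\max}=\sqrt{\lambda_u\lambda_w}.$$

The tree $F_{z,r}$ formed by the $r$ levels below $z$ has $\Theta(q_{\max}^r)$ leaves. Within it, each agent has at most $A_0q_c^r$ sequences of its own, for a constant $A_0\ge1$. Every problem thus lies in some $\mathcal P(q_{\max},C)$, and we assume $1<q\le q_{\max}$ from now on. Implied constants may depend on $\gamma,q,C$, the numbers of modes and the dwell times.

### 2.2 Trees with priced leaves

Placing a bit at each leaf of a finite tree $F$, OR gates at max nodes, and AND gates at min nodes defines a Boolean function. Max *wins* at a node of value 1, and min wins at a node of value 0.

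Let $R(F)$ be the least worst-case number of reads with which a randomized rule computes $F$ with error at most $1/3$. Now suppose that reading leaf $i$ costs $c_i\ge0$. Let $R_0(F,c)$ be the least worst-case expected cost of a randomized rule that never errs. It is the value of a finite linear program. As a function of $c$, it is nondecreasing, homogeneous and 1-Lipschitz in $\ell_1$, and it lies between $\|c\|_\infty$ and $\|c\|_1$. We write $R_0(F)$ for unit prices, and $F_y$ for the part of $F$ below $y$.

Let $G$ be a subtree of $F$ containing the root. A *side tree* is a tree $F_y$ such that $y\notin G$ is a child of an internal node of $G$. We use two facts.

**(F1)** Fixing each side tree to its neutral value, 0 under OR and 1 under AND, deletes it. Hence $R$ and $R_0$ do not increase when side trees are deleted, or when we pass from $F$ to $F_y$.

**(F2)** Price each leaf $y$ of $G$ by $c'_y$, the sum of $R_0(\cdot,c)$ over $F_y$ and all side trees along the path to $y$. Then $R_0(F,c)\le R_0(G,c')$.

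To see (F2), answer a read of $y$ by evaluating all these trees. Return the value of the highest non-neutral side tree, or that of $F_y$ if there is none. On these answers $G$ has the same value as $F$.

A *free tree* is a tree $F_{z,m}$ with $|z|\ge2$ at whose root neither agent is bound by its dwell time. For each $m$ there are two, depending on who moves first.

**Definition 1** *For $m\ge1$ and $s\in[0,1]$, let*

$$M_m(s)=\max_{F}\ \max_{c\ge0,\,c\ne0}\frac{R_0(F,c)}{\|c\|_{1/s}},\qquad q_m=\min_{0\le s\le1}q^sM_m(s)^{1/m},\qquad q_\star=\inf_mq_m,$$

*where $F$ ranges over the two free trees of depth $m$.*

The function $M_m$ is continuous, and $M_m(1)=1$, so $q_m\le q$.

**Lemma 2** *Fix $m$ and $s\in(0,1)$. Put $p=1/s$, $\mu=M_m(s)^{1/m}$, $\nu=\mu^{1/(1-s)}$ and $A=N^{m+1}$. Then $\nu\ge q_c$, and for all $z,r,c$,*

$$R_0(F_{z,r},c)\le A\mu^r\|c\|_p.\tag{1}$$

*Proof:* Every $F_{z,m}$ with $|z|\ge2$ is contained in a free tree. Applying (F1) and (F2) to $k$ successive layers gives $R_0(F_{z,km},c)\le\mu^{km}\|c\|_p$ for such $z$. Handling at most $m+1$ initial levels exhaustively gives (1).

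Next, in a free tree of depth $r$, let only the agent with the larger $\lambda$ switch. The resulting subtree is an OR or an AND of $K=\Theta(q_c^r)$ leaves, and so has $R_0=K$. Give these leaves price 1 and all others price 0. Then (1) yields $K^{1-s}\le A\mu^r$, and we let $r\to\infty$. ■

## 3 Algorithm

We first fix $m$ and $s$ as in Lemma 2. The search runs in stages $h=1,2,\dots$. Stage $h$ uses

$$b=\lceil h^{1/4}\rceil,\qquad J=\lceil h/b^3\rceil\le b,\qquad h_j=jb^3,\qquad H=h_J.$$

The first procedure evaluates $F_{z,r}$, for $r$ a multiple of $b$, when the price of a leaf is revealed only by reading it. It estimates the prices from a sample.

**Procedure** Evaluate$(z,r)$

1. If $r=0$, read the leaf and return its bit.
2. Read each leaf independently with probability $\pi=\min\{1,N^{3b}\nu^{-r}\}$.
3. For each leaf $y$ of $F_{z,b}$, let $\hat k_y(t)$ be $1/\pi$ times the number of sampled leaves below $y$ with price above $t$. Put $\hat k=\sum_y\hat k_y$ and
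$$e_y=\int_{\{t\ge0:\ \hat k(t)>\nu^r\}}\hat k_y(t)^s\,dt.$$
4. Run a rule for $F_{z,b}$ that achieves (1) for the prices $e$. Answer its read of $y$ by Evaluate$(y,r-b)$.

The second procedure compares values with a threshold $\theta$. For $|z|\le h_j$, let $L_j(z)$ be the minimax value at $z$ of the game stopped at depth $h_j$ with payoff $l$. The intervals $[L_j(z),L_j(z)+\delta(h_j)]$ contain $v(z)$ and are nested as $j$ grows. The *$j$-status* of $z$ is *high* if $L_j(z)\ge\theta$, *low* if $L_j(z)+\delta(h_j)<\theta$, and *open* otherwise.

Statuses propagate by max and min in the order low < open < high. A high or low status persists at all later $j$. A $j$-open node satisfies $|v(z)-\theta|\le\delta(h_j)$.

**Procedure** Status$(z,j)$, for $j\ge1$

1. If $|z|>h_{j-1}-b^2$, expand everything below $z$ down to depth $h_j$ and return the status.
2. Call Status$(z,j-1)$ and return the result unless it is open. Otherwise descend $b^2$ levels, expanding each node found $(j-1)$-open and calling Status$(\cdot,j-1)$ on its children. Let $Y$ be the set of $(j-1)$-open leaves of $F_{z,b^2}$ reached in this way.
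3. Give every other leaf, at price zero, the status of the first non-open node on its path. Reading $y\in Y$ means calling Status$(y,j)$, and its price is the number of expansions used.
4. Call Evaluate$(z,b^2)$ once for the bits "high" and once for the bits "not low". Return the resulting status.

Every call of Status, and every stage, is run *with restarts*: it is attempted with expansion limits $1,2,4,\dots$ and fresh randomness until it finishes. The random bits for the call at each $y\in Y$ are fixed before step 4, so that the prices do not change during Evaluate. Randomness affects only the cost, and every answer is exact.

Exactly one of the thresholds $\theta=i\delta(H)$, $1\le i\le\lceil\gamma^{-H}\rceil$, makes the root $J$-open. Stage $h$ finds it by binary search. It then uses Status to follow $J$-open children down to a node $\hat z$ of depth $H$. Every prefix of $\hat z$, including its first mode, has loss at most $2\delta(H)$. This is the certified bound of the stage.

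Finally we remove the parameters. List all pairs $(m,s)$ with $s\in(0,1)$ rational. *Randomized minimax search with dwell time* (RMSd) gives $\lfloor n/2^{i+1}\rfloor$ expansions to the search with the $i$th pair, and $\lfloor n/2\rfloor$ to OMSd. It returns the sequence with the smallest certified bound. In particular, it always retains the guarantee of OMSd at half the budget.

## 4 Analysis

### 4.1 Range of the new base

**Proposition 3** *If $q\le q_c$, then $q_\star=q$. If $q>q_c$, then $q_c\le q_\star<q$.*

*Proof:* Lemma 2 and continuity give $q^sM_m(s)^{1/m}\ge q^sq_c^{1-s}$. Hence $\min\{q,q_c\}\le q_\star\le q$.

Now let $q>q_c$. Consider the rule that visits the children of each node in uniformly random order and stops at the first one won by the mover. For a fixed input, let $\pi_i$ be the probability that it reads leaf $i$. By Hölder's inequality, its expected cost is at most

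$$\|c\|_{1/s}\Big(\sum_i\pi_i^{1/(1-s)}\Big)^{1-s}.\tag{2}$$

At each node won by the mover, mark one winning child. Call a move to any other child of such a node a *deviation*. Its conditional probability of being visited is at most $1/2$. Along a path without deviations the winner does not change, and the winner's moves are determined by the opponent's. So at most $A_0q_c^j$ such paths of length $j$ start at any node.

Let $Z_r$ be the largest value of the sum in (2) over all $F_{z,r}$ and all inputs. Put $\varepsilon=N2^{-1/(1-s)}$. Splitting paths at their first deviation gives

$$Z_r\le A_0q_c^r+\sum_{j<r}A_0q_c^j\,\varepsilon Z_{r-j-1}.$$

By induction, $Z_r\le A_0(q_c+A_0\varepsilon)^r$. Therefore $q_\star\le q^s(q_c+A_0\varepsilon)^{1-s}$, which is below $q$ for $s$ close to 1. ■

**Example 4** Let $N_u=N_w=d_u=d_w=2$, so that $q_{\max}=(1+\sqrt5)/2$. Label a node by two digits, equal to 1 if the mover, respectively the opponent, must keep its mode.

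| Type | Children (stay, switch) | Cost if mover loses | Cost if mover wins |
|---|---|---|---|
| 00 | 00, 01 | 1 | 0.87 |
| 01 | 10, 11 | 0.77 | 0.57 |
| 10 | 00 | 0.60 | 0.69 |
| 11 | 10 | 0.48 | 0.42 |

Visit the "stay" child first with probability $0.55$ at type 00 and $0.5$ at type 01. If the expected costs of the children are bounded by the table, those of the parent are bounded by $1.45$ times the table. At type 00, for instance, $0.87+0.57\le1.45$, and both $1+0.45\cdot0.57$ and $0.77+0.55\cdot0.87$ are below $1.45\cdot0.87$. Hence $M_m(0)=O(1.45^m)$, and $q_\star\le1.45$ for every $q$. □

### 4.2 Upper bound

In this subsection $m$ and $s$ are fixed, and constants may depend on them. We first show that not knowing the prices costs little.

**Lemma 5** *For all bits and prices, Evaluate$(z,b^2)$ has expected cost at most $E_b\,\mu^{b^2}\|c\|_p$, where $1\le E_b=e^{O(b)}$.*

*Proof:* Let $\varphi_r(k)=\min\{k,\mu^rk^s\}$. This function is concave and increasing, and it equals $k$ exactly when $k\le\nu^r$. Let $k(t)$ and $k_y(t)$ count the leaves with price above $t$ below $z$ and below $y$. Put

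$$\Phi=\int_0^\infty\varphi_r(k)\,dt,\qquad\Phi_y=\int_0^\infty\varphi_{r-b}(k_y)\,dt,\qquad\hat\Phi_y=\int_0^\infty\varphi_{r-b}(\hat k_y)\,dt.$$

We show by induction that Evaluate$(z,r)$ has expected cost at most $\Gamma_r\Phi$, where $\Gamma_0=1$ and $\Gamma_r=A_0^2N^{3b}+(A+2)\Gamma_{r-b}$.

*Cost of the sample.* It is $\int\pi k\,dt$ on average. Where $k\le\nu^r$, we have $\pi k\le\varphi_r(k)$. Elsewhere, $k\le A_0^2q_c^{2r}\le A_0^2\nu^{2r}$ gives $\pi k\le A_0^2N^{3b}\nu^r\le A_0^2N^{3b}\varphi_r(k)$.

*Estimated cost of step 4.* We have $\hat\Phi_y\le\mu^{r-b}e_y+\int_{\hat k\le\nu^r}\hat k_y\,dt$. Minkowski's inequality gives $\|e\|_p\le\int_{\hat k>\nu^r}\hat k^s\,dt$. By (1), given the sample, the expected sum of $\hat\Phi_y$ over the nodes read is at most $A\int\varphi_r(\hat k)\,dt$. By Jensen's inequality, its mean is at most $A\Phi$.

*Estimation error.* There is none if $\pi=1$. Otherwise fix $t$. For $k_y>0$, concavity and $\operatorname{Var}\hat k_y\le k_y/\pi$ give

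$$\mathbb E\big(\varphi_{r-b}(k_y)-\varphi_{r-b}(\hat k_y)\big)_+\le\varphi_{r-b}(k_y)\min\{1,(\pi k_y)^{-1/2}\}.$$

There are at most $N^b$ nodes $y$. Those with $k_y\le\nu^rN^{-b}$ contribute at most $\min\{k,\nu^r\}\le\varphi_r(k)$ in total. Each of the others has $\pi k_y\ge N^{2b}$ and contributes at most $N^{-b}\varphi_r(k)$. Thus $\sum_y\mathbb E(\Phi_y-\hat\Phi_y)_+\le2\Phi$, which completes the induction.

It follows that $\Gamma_{b^2}=e^{O(b)}$. Finally, $k(t)^s\le\min\{N^{rs},\|c\|_p/t\}$, and $k(t)=0$ for $t\ge\|c\|_p$. Integrating gives $\Phi\le(1+r\log N)\mu^r\|c\|_p$. ■

Restarts turn a bound on the mean cost into bounds on all moments. Suppose that one unlimited attempt has mean cost at most $T\ge1$. Then the cost $X$ with restarts satisfies

$$(\mathbb EX^u)^{1/u}\le2^{u+4}T\qquad\text{for every }u\ge1.\tag{3}$$

Indeed, take the least $i$ with $2^i\ge2^{u+1}T$. By Markov's inequality, the limit $2^{i+k}$ is needed with probability at most $2^{-(u+1)k}$. So $\mathbb EX^u\le\sum_{k\ge0}2^{(i+k+1)u-(u+1)k}=2^{(i+1)u+1}$.

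Let $\mathcal O_i(z)$ be the set of nodes of depth at most $h_i$ reached from $z$ by a path of $i$-open nodes, both ends included. Put $S_j(z)=\max\{1,\sum_{1\le i<j}|\mathcal O_i(z)|\}$.

**Lemma 6** *For $j\le J$, Status$(z,j)$ uses at most $e^{O(b^3)}\mu^HS_j(z)^s$ expansions on average.*

*Proof:* Put $C_p=2^{p+4}$. We show that the $L^p$ norm of the cost is at most

$$U_j(z)=N^{2b^3}\,(6C_pN^{b^2})^j\,(4C_pE_b\mu^{b^2})^{(H-|z|)/b^2}\,S_j(z)^s.$$

This implies the lemma, since $j\le b$ and $H\le b^4$. We use induction on $j$ and, for fixed $j$, on decreasing depth. By (3), it suffices to bound the mean cost of one attempt by $U_j(z)/C_p$. Step 1 costs at most $N^{2b^3}$, which settles the base cases.

For every node $y$ tested in step 2, the nodes above $y$ on the path from $z$ are $(j-1)$-open. Since the intervals are nested, $\mathcal O_i(y)\subseteq\mathcal O_i(z)$ for all $i<j$. Hence $S_{j-1}(y)\le S_j(z)$. Step 2 makes at most $2N^{b^2}$ calls and $N^{b^2}$ further expansions, so its mean cost is at most $U_j(z)/(2C_p)$.

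The nodes $y\in Y$ have disjoint subtrees, and each belongs to $\mathcal O_{j-1}(y)$. Therefore $\sum_{y\in Y}S_j(y)\le S_j(z)$. The prices are independent of the random choices in Evaluate. By Lemma 5 and Jensen's inequality, step 4 has mean cost at most

$$2E_b\mu^{b^2}\Big(\sum_{y\in Y}U_j(y)^p\Big)^{1/p}\le\frac{U_j(z)}{2C_p}.\qquad■$$

**Proposition 7** *Let $\bar q=q^s\mu$. Uniformly on $\mathcal P(q,C)$, the expected certified bound of RMSd is at most $n^{-\log(1/\gamma)/\log\bar q}\exp(O(\log^{3/4}n))$.*

*Proof:* Fix any threshold, and take a node of depth $t\ge g$ in $\mathcal O_i(\text{root})$. All its prefixes, including the root, have values within $\delta(h_i)$ of $\theta$. They are therefore within $2\delta(h_i)\le\delta(t-g)$ of $v^*$, and the ancestor at depth $t-g$ lies in $\mathcal T^*_{t-g}$. This gives $S_J(\text{root})=O(Jq^H)$.

Stage $h$ makes $O(H)$ calls Status$(y,J)$, and each has $S_J(y)\le S_J(\text{root})$. As $H<h+b^3$, Lemma 6 bounds its mean cost by $\bar q^he^{O(h^{3/4})}$.

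Apply (3) with $u=\sqrt h$ to each of the first $h$ stages, and add the bounds. By Markov's inequality, the total cost exceeds $\gamma^{-\sqrt h}$ times this sum with probability at most $\gamma^h$. So, for some constant $c_1$, stage $h$ ends within $\bar q^he^{c_1h^{3/4}}$ expansions, except with probability $\gamma^h$.

Choose the largest $h$ for which this fits in the share of the budget given to $(m,s)$. Then $h=\log n/\log\bar q-O(\log^{3/4}n)$, and the expected certified bound is at most $2\delta(h)+\gamma^h\delta(0)=3\delta(h)$. ■

### 4.3 Stacking trees

Write $F(G_1,\dots,G_K)$ for the tree obtained by attaching $G_j$ at leaf $j$ of $F$. The squared Hellinger distance is $\mathsf H^2(P,P')=1-\sum\sqrt{PP'}$. We use the following theorem of Ben-David and Blais [5].

> For every nonconstant Boolean function $G$ there are distributions $P_0$ on $G^{-1}(0)$ and $P_1$ on $G^{-1}(1)$ with this property. Every decision tree $D$ makes $\Omega(R(G)\,\mathsf H^2(D))$ reads on average under $(P_0+P_1)/2$. Here $\mathsf H^2(D)$ is the squared Hellinger distance between the distributions of its transcript under $P_0$ and $P_1$, and the constant is absolute.

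**Lemma 8** *If $R(G_j)\ge r$ for all $j$, then $R(F(G_1,\dots,G_K))=\Omega\big(rR(F)/\log(K+2)\big)$, with an absolute constant.*

*Proof:* *Step 1: a potential.* Put $\tau=1/(20\log(K+2))$. Let $\sigma$ be a distribution of the input $\beta\in\{0,1\}^K$ of $F$, and let $I$ be a set of bits still available for reading. An action either answers $a\in\{0,1\}$ or reads a bit $i\in I$. The respective values are

$$Q_a=R(F)\,\sigma(F\ne a),\qquad Q_i=1+\mathbb E\,V(\sigma(\cdot\mid\beta_i),I\setminus i).$$

Define $V(\sigma,I)=-\tau\log\sum_ae^{-Q_a/\tau}$, with the sum over all actions.

By backward induction, $V$ is the minimum over randomized policies of the expected number of reads, plus $R(F)$ times the error probability, minus $\tau$ times the expected sum of the entropies of the decisions. The minimum is attained by $\pi_a=e^{(V-Q_a)/\tau}$. The objective of each policy is linear in $\sigma$, so $V$ and all $Q_a$ are concave. We omit $I$ when all bits are available.

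By the minimax theorem, there is a distribution $\sigma_0$ on which every rule with fewer than $R(F)$ reads has error at least $1/3$. Truncating a policy shows that $\mathbb E[\text{reads}]+R(F)\Pr[\text{error}]\ge R(F)/3$ under $\sigma_0$. The entropy term is at most $1/20$ per decision, so

$$V(\sigma_0)\ge\tfrac{19}{60}R(F)-\tfrac1{20}\ge R(F)/4.\tag{4}$$

*Step 2: curvature along one bit.* Fix $j\in I$. Write $\sigma=(1-t)\sigma^0+t\sigma^1$ according to the value of $\beta_j$, and regard $V$ and $Q_a$ as functions of $t$. They are smooth on $(0,1)$. Let $T_0,T_1\ge0$ be the heights above $V(0),V(1)$ of the tangent at $t$. Then

$$(1-t)T_0+tT_1=V(t)-(1-t)V(0)-tV(1)\le2.\tag{5}$$

To see this, note that when $\beta_j$ is constant, induction on $|I|$ gives

$$e^{-V(\sigma,I)/\tau}\le(1+|I|e^{-1/\tau})\,e^{-V(\sigma,I\setminus j)/\tau}.$$

Thus removing $j$ raises $V(0)$ and $V(1)$ by at most 1, and (5) follows from $V\le Q_j$.

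Put $X=tT_1\in[0,2]$ and $Z=-t^2(1-t)^2V''(t)$. We claim that

$$Z=O(1/\tau).\tag{6}$$

Define $X_a,Z_a$ from $Q_a$ by the same formulas. Set $X=Z=0$ after an answer, or once $\beta_j$ is determined. For the homogeneous extension $\tilde V(t_0,t_1)=(t_0+t_1)V(t_1/(t_0+t_1))$, we have

$$X=t_1\partial_1\tilde V-\tilde V(0,t_1),\qquad Z=-t_1^2\partial_1^2\tilde V.$$

Both expressions vanish on linear functions and commute with rescaling $t_0$ and $t_1$. Each outcome of a read performs such a rescaling. Hence $X_a$ and $Z_a$ are the conditional means, given action $a$, of the next values of $X$ and $Z$.

Let $\pi^1$ be the optimal action distribution at $t=1$. Put $\ell_a=\log(\pi_a/\pi^1_a)$ and $\xi_a=t\tau\ell_a$. The definitions give $t(1-t)(Q_a'-V')=X_a-X+\xi_a$. Differentiating the soft minimum once and twice therefore yields

$$\bar\xi:=\sum_a\pi_a\xi_a=X-\sum_a\pi_aX_a,\qquad Z=\sum_a\pi_aZ_a+\frac1\tau\sum_a\pi_a(X_a-X+\xi_a)^2.\tag{7}$$

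Here $\bar\xi\ge0$, as it is a multiple of a relative entropy. Sum along a run of the optimal policy. The first identity gives $\mathbb E\sum\bar\xi\le2$. Moreover,

$$\sum_a\pi_a(X_a-X)^2\le\mathbb E[X_{\rm next}^2]-X^2+4\bar\xi,$$

so these terms have expected total at most 8.

It remains to bound the terms $\pi_a\xi_a^2$. We have $\xi_a=t(Q_a(1)-V(1))+t\tau\log\pi_a$. Using $Q_a\ge V$, the concavity of $Q_a$ and (5), we obtain

$$\tau\log\pi_a\le\xi_a\le Q_a(t)-V(t)+2=\tau\log(1/\pi_a)+2.$$

An action with $\pi_a<e^{-1/\tau}$ thus contributes $O(\sqrt{\pi_a})=O(K^{-10})$. There are at most $K+2$ actions and $K+1$ decisions, so these contributions total $O(1)$.

For the other actions, $\xi_a\le3$. The inequality $\ell^2\le(2+\ell_+)(\ell-1+e^{-\ell})$ holds for all real $\ell$, and gives $\xi_a^2\le4t\tau(\ell_a-1+e^{-\ell_a})$. The right side is nonnegative for every action, and its mean under $\pi$ is $4\bar\xi$. These terms therefore have expected total at most 8. Summing the second identity in (7) proves (6).

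*Step 3: one observation.* Suppose that an observation has law $p_0$ or $p_1$ according to $\beta_j$. An outcome $o$ has probability $\bar p=(1-t)p_0(o)+tp_1(o)$ and moves $t$ to $t'=tp_1(o)/\bar p$. Since $\mathbb Et'=t$, the mean decrease of $V$ is the mean gap at $t'$ between the tangent and $V$.

If $p_1(o)/p_0(o)\in[1/2,2]$, then $t'/t$ and $(1-t')/(1-t)$ also lie in this interval. By (6), the outcome contributes $O(1/\tau)(p_1(o)-p_0(o))^2/\bar p$. Otherwise, by (5), it contributes at most

$$\bar p\,\big((1-t')T_0+t'T_1\big)\le2\max\{p_0(o),p_1(o)\}.$$

In both cases the contribution is $O(1/\tau)(\sqrt{p_1(o)}-\sqrt{p_0(o)})^2$. So the mean decrease is $O(\mathsf H^2(p_0,p_1)/\tau)$.

*Step 4: the stacked tree.* Take a rule for $F(G_1,\dots,G_K)$ with error at most $1/8$ and at most $T=O(R(F(G_1,\dots,G_K)))$ reads. Draw $\beta\sim\sigma_0$. Then draw the inputs of the $G_j$ independently, each from its distribution $P_{\beta_j}$ in the theorem of [5].

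An observer follows the reads and maintains the posterior $\sigma$ of $\beta$. As soon as the likelihood ratio of the answers inside $G_j$ leaves $[1/2,2]$, the observer is told $\beta_j$. By (5), this lowers $V$ by at most 2 on average. Later reads in $G_j$ do not change $\sigma$. At the end $\mathbb EV(\sigma)\le R(F)/8$, so by (4) the total mean decrease is at least $R(F)/8$.

Now fix $\beta$, the coins of the rule, and the inputs outside $G_j$. The reads inside $G_j$, stopped when the ratio leaves $[1/2,2]$, form a decision tree $D$. Let $P_0(y),P_1(y)$ be the probabilities of reaching its node $y$. Let $\mathsf H_y^2$ be the squared Hellinger distance between the two laws of the answer at $y$. Telescoping gives

$$\mathsf H^2(D)=\sum_{y\text{ internal}}\sqrt{P_0(y)P_1(y)}\;\mathsf H_y^2.$$

At internal nodes, $P_0(y)$ and $P_1(y)$ are within a factor 2. So under either distribution, the mean sum of the $\mathsf H_y^2$ visited is $O(\mathsf H^2(D))$, and the mean number of reads is $\Omega(r\mathsf H^2(D))$. The probability that the ratio leaves the interval is also $O(\mathsf H^2(D))$, because $\max\{P_0,P_1\}=O((\sqrt{P_0}-\sqrt{P_1})^2)$ at such a leaf.

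Average over the fixed data and sum over $j$. By Step 3, the total mean decrease is $O(T/(r\tau))$. Hence $T=\Omega(r\tau R(F))$. ■

In the next two lemmas, $F$ has depth at most $m\ge2$ and at most $N$ children per node. Constants do not depend on $m$.

**Lemma 9** $R_0(F)=O(m^4)R(F)$.

*Proof:* A *certificate* is a subtree that keeps one winning child at each of its nodes where the winner of the root moves, and all children at its other internal nodes. Build one from the top. Estimate the value of the root, and of each child of a selected node, by a majority of $O(m)$ runs of an optimal bounded-error rule for that subtree. Then read the selected leaves to verify the certificate.

With probability at least $1/2$, all estimates are correct. In that case the cost is $O(m)\sum_yR(F_y)$, summed over the nodes of a true certificate.

Group these nodes by depth and by $\lfloor\log_2R(F_y)\rfloor$, which gives $O(m^2)$ groups. Paths in a certificate separate only at nodes of the loser. So by (F1), $F$ can be restricted to the AND, or to the OR, of the trees $F_y$ in any one group. An AND or OR of $k$ bits has $R=\Omega(k)$. Lemma 8 thus bounds the sum over a group by $O(m)R(F)$.

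An attempt with correct estimates therefore costs $O(m^4)R(F)$. Restart whenever this cost is exceeded or the verification fails. ■

**Lemma 10** *There is $\epsilon_m=O(\sqrt{m\log m})$ such that, whenever $0\le c_i\le R(G_i)$ for all $i$,*

$$R(F(G_1,\dots,G_K))\ge e^{-\epsilon_m}R_0(F,c).$$

*Proof:* Assume $c\neq0$, and put $B=e^{\sqrt{m\log m}}$ and $t_j=B^j\|c\|_\infty/K$. Set the prices below $t_0$ to zero, and round the others down to the nearest $t_j$. This lowers $R_0(F,c)$ by a factor of at most $2B$.

For the new prices, let $u(y)=R_0(F_y,c)$. Let $r(y)$ be the value of $R$ for the stacked tree below $y$. Both are nondecreasing towards the root. We show that, for some $\Lambda=O(m^6)$ with $\Lambda\ge1$,

$$u(y)<t_j\quad\Longrightarrow\quad u(y)\le\Lambda^jr(y).\tag{8}$$

For $j=0$, all prices below $y$ vanish. For the induction step, let $t_j\le u(y)<t_{j+1}$. Let $G$ consist of the nodes of $F_y$ with $u\ge t_j$, and consider a leaf $y'$ of $G$. If it is a leaf of $F$, its price is exactly $t_j$. Otherwise all its children have $u<t_j$, and one of them has $u\ge t_j/N$. In both cases,

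$$u(y')\le Nt_j,\qquad r(y')\ge t_j/(N\Lambda^j).$$

Every side tree of $G$ has $u<t_j$, so (F2) gives $u(y)\le(m+1)Nt_jR_0(G)$. On the other hand, (F1) and Lemmas 8 and 9 give $r(y)=\Omega(m^{-5}\Lambda^{-j}t_jR_0(G))$. This proves (8) for $j+1$.

At the root, $u\le K^2t_0$. So (8) applies with $j=O(m/\log B)$, and the total factor lost is $2B\Lambda^j=e^{O(\sqrt{m\log m})}$. ■

### 4.4 Lower bound and optimal exponent

The hard trees in Definition 1 have priced leaves, whereas every expansion has unit cost. We realize the prices by attaching subtrees of different sizes. To keep these sizes under control, we choose $s$ by feedback, in the spirit of Blackwell's approachability argument.

**Lemma 11** *For every $m\ge2$ there are integers $m'=m+O(1)$ and $H_0=H_0(m)$ with the following property. For each $k$, the tree of admissible sequences has a subtree $G$ whose root has one child and whose leaves all lie at depth $H_0+km'$. It has at most $q^h$ nodes at each depth $h$, and*

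$$R(G)\ge\zeta^k,\qquad\zeta=q_m^m\,e^{-\epsilon_m-1/2}.$$

*Proof:* Put $\bar\Delta=2m\log N$. For every $s\ge0$ we first choose a depth-$m$ tree $F^s$, contained in a free tree, and numbers $\Delta_i$ on its leaves such that

$$|\Delta_i|\le\bar\Delta,\qquad\sum_ie^{\Delta_i}\le2q^m,\qquad R_0\big(F^s,(e^{s\Delta_i})_i\big)\ge q_m^m.\tag{9}$$

For $0<s\le1$, take a tree and prices attaining $M_m(s)$, with $\|c\|_{1/s}=1$. Set $e^{\Delta_i}=q^m(c_i^{1/s}+N^{-m})$. For $s=0$, unit prices attain $M_m(0)$, and we set $e^{\Delta_i}=q^mN^{-m}$. For $s>1$, take a single path and $e^{\Delta}=q^m$.

Let $\psi(\eta)=-\min\{\eta,0\}^2/(2\bar\Delta^2)$. Start with a path of length $H_0\geq1$, and give its end the label $\eta=0$. Below a node labeled $\eta$, attach $F^s$ with $s=\psi'(\eta)$, and label its leaves $\eta+\Delta_i$. Repeat this for $k$ generations.

Before each block, keep the modes constant until both agents are free and the required agent is to move. After the block, keep them constant so that the generation takes exactly $m'$ steps. We can choose $m'=m+O(1)$ so that also $q^{m'}\ge2q^m$.

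If $\eta<-\bar\Delta^2$, then $s>1$ and the label increases. So no label is below $-\bar\Delta^2-\bar\Delta$. By (9), the sum of $e^\eta$ over generation $i$ is at most $q^{im'}$. The number of nodes at depth $h\ge H_0$ is therefore at most $q^{h-H_0}$ times a constant depending on $m$. A large $H_0$ absorbs this constant.

Finally, a node with label $\eta$ and $i$ generations below it has $R\ge\zeta^ie^{\psi(\eta)}$. This holds for $i=0$, since $\psi\le0$. The induction step follows from Lemma 10, from (9), and from

$$\psi(\eta+\Delta)\ge\psi(\eta)+\psi'(\eta)\Delta-\tfrac12\qquad(|\Delta|\le\bar\Delta).\qquad■$$

We can now state the main result.

**Theorem 12** *Let $N_u,N_w\ge2$, $d_u,d_w\ge1$, $\gamma\in(0,1)$ and $1<q\le q_{\max}$.*

*(a) For every $C$, RMSd, which is given neither $q$ nor $C$, satisfies*

$$\sup_{\mathcal P(q,C)}\mathbb E\,|v^*-v(\hat z)|\le n^{-\frac{\log1/\gamma}{\log q_\star}+o(1)}.$$

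*(b) If $C\ge2N^g$, every randomized algorithm with $n$ expansions satisfies*

$$\sup_{\mathcal P(q,C)}\mathbb E\,|v^*-v(\hat z)|\ge n^{-\frac{\log1/\gamma}{\log q_\star}-o(1)}.$$

*For deterministic algorithms, the supremum is $\Omega(n^{-\log(1/\gamma)/\log q})$.*

*(c) For $m\ge2$, we have $0\le\log q_m-\log q_\star=O(\sqrt{\log m/m})$.*

*Proof:* Part (a) follows from Proposition 7, since the values $\bar q$ of the listed pairs have infimum $q_\star$.

*From trees to control problems.* Let $G$ be a subtree whose root has one child, with all leaves at depth $H$ and at most $q^h$ nodes at depth $h$. Place bits $\beta_i$ at its leaves. Continue each leaf forever with constant modes. Add a reference path, which starts with another max mode and never switches. Call all these nodes *live*.

Take the state to be the mode sequence itself. A transition between live nodes earns $1/2$, except below leaf $i$, where it earns $1/4+\beta_i/2$. If max leaves the live tree, that transition and all later ones earn 0. If min leaves it, they all earn 1.

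An agent who leaves at a node of depth $j$ worsens its value by at least $\delta(j)/4$. Consequently,

$$v^*=\delta(0)/2+G(\beta)\,\delta(H)/4,$$

and every nonroot node of $G$ has value $\delta(0)/2\pm\delta(H)/4$.

If the path to a node of $\mathcal T_h^*$ leaves the live tree at depth $j$, then $\delta(j)/4\le2\delta(h)$, so $h-j<g$. There are at most $2q^j$ live nodes at each depth $j$. Hence the problem belongs to $\mathcal P(q,2N^g)$.

Each expansion can be simulated by reading at most one bit. Moreover, an output with loss below $\delta(H)/8$ determines $G(\beta)$ after at most one more read. If $\hat z\in G$, such a loss is possible only when $G(\beta)=1$. If $\hat z\notin G$, then $v(\hat z)$ depends on at most one bit, and it identifies which of the two possible values $v^*$ takes. By Markov's inequality, $R(G)>n+1$ therefore forces an expected loss of at least $\delta(H)/24$ for some $\beta$.

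*Randomized algorithms.* Since $q_m\ge\min\{q,q_c\}>1$, we have $\zeta>1$ for large $m$. Fix such an $m$ and apply Lemma 11 with the least $k$ for which $\zeta^k>n+1$. The expected loss is $\Omega(n^{-\log(1/\gamma)/\log\tilde q_m})$, with a constant depending on $m$, where $\tilde q_m=\zeta^{1/m'}$. Here

$$\log\tilde q_m\ge\log q_m-O(\sqrt{\log m/m}).$$

As $q_m\ge q_\star$ and $m$ is arbitrary, this proves the first bound in (b). Comparison with (a) gives $\tilde q_m\le q_\star$, which proves (c).

*Deterministic algorithms.* A deterministic rule must read every leaf of $G$ on some input, because an adversary can give each child of a gate the neutral value unless it is the last one completed. Take for $G$ a path followed by the shallowest free tree with more than $n+1$ leaves. It has $\Theta(n)$ leaves. Since $q\le q_{\max}$, the level sizes are at most $q^h$ for a path length with $q^H=O(n)$. For some $\beta$, the loss is then at least $\delta(H)/8=\Omega(n^{-\log(1/\gamma)/\log q})$. ■

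By Proposition 3, the exponent of [9] is therefore optimal among all algorithms for $1<\kappa\le q_c^d$. For every larger $\kappa$ it is strictly improved.

### 4.5 Many modes

The base has a simple description when there are many modes. A *schedule* is a set of steps at which switches occur, with even steps at least $2d_u$ apart and odd steps at least $2d_w$ apart. An *alternation* is a pair of consecutive switches made by different agents.

Schedules are walks in a finite graph that records the parity of the step, the remaining dwell times, and who switched last. Let $\Pi$ be the convex hull of the pairs (switches per step, alternations per step) over its simple cycles. Define

$$\chi(\alpha)=\min\{a:(\alpha,a)\in\Pi\},\qquad0\le\alpha\le\tfrac1{2d_u}+\tfrac1{2d_w}.$$

This function is convex and piecewise linear, with $\chi(0)=0$.

**Proposition 13** *Fix the dwell times and $\alpha>0$ in this range. Let $N_u=N_w=N\to\infty$ and $q=N^\alpha$. Then, with a constant independent of $N$,*

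$$q_\star=q\,2^{-\chi(\alpha)}\big(1+O(1/\log N)\big).$$

*If $d_u=d_w=d$, then $\chi(\alpha)=\max\big\{0,\ \frac{2d\alpha-1}{2d-1},\ (d+1)\alpha-1\big\}$.*

*Proof:* We have $q\le q_{\max}$, because $\lambda_u^{d_u}\ge N$ and $\lambda_w^{d_w}\ge N$.

*Lower bound.* Concatenating periodic schedules gives one of length $m$ with $\alpha m+O(1)$ switches and $\chi(\alpha)m+O(1)$ alternations. Allow all $N-1$ switches at its steps and none elsewhere. This gives a subtree of a free tree with $K=\Theta((N-1)^{\alpha m})$ leaves.

After unary gates are removed and adjacent equal gates are merged, its depth is $\chi(\alpha)m+O(1)$. An AND–OR tree with $K$ leaves and depth $t$ has $R_0=\Omega(K2^{-t})$ [12]. Since $K=O(q^m)$, unit prices on this subtree give $q_m^m=\Omega(K2^{-\chi(\alpha)m})$. By Theorem 12(c), $q_\star\ge(N-1)^\alpha2^{-\chi(\alpha)}$.

*Upper bound.* We may assume $\chi(\alpha)>0$. Let $1/\tau$ be the left derivative of $\chi$ at $\alpha$. By decomposition into cycles, a schedule of length $m$ with $k$ switches and $a$ alternations satisfies

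$$k-\tau a\le(\alpha-\tau\chi(\alpha))\,m+O(1).\tag{10}$$

Choose $s$ by $N^{\tau(1-s)}=2$, and use the random-order rule in (2). Classify the leaves by recording, at each step, whether a switch occurs and whether the winner changes. There are at most $4^m$ classes.

Within a class, the sum in (2) is bounded by a product of one factor per step. A move after which the mover wins has factor 1, since exactly one winning child is visited. A move after which the mover loses has factor $N$ if it is a switch, and 1 otherwise. If that move also changes the winner, there is a further factor $2^{-1/(1-s)}=N^{-\tau}$.

The switches after which the mover loses form a schedule. Each of its alternations requires a change of winner. By (10), the sum in (2) is $O((4N^{\alpha-\tau\chi(\alpha)})^m)$. Therefore $q_\star\le q\,2^{-\chi(\alpha)}4^{1-s}$, as required.

*Equal dwell times.* The gap between consecutive switches is at least 1 for an alternation, and at least $2d$ otherwise. Two successive alternating gaps total at least $2d$, so a run of $r$ of them totals at least $dr-(d-1)$. Thus

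$$m\ge2d(k-a)+a-O(1),\qquad m\ge(d+1)(k-a)+da-O(1).$$

These inequalities bound $\chi$ from below by the stated maximum. Its corners are attained by the periodic schedules with gaps $(2d)$, $(2d,1)$ and $(1,2d-1)$. ■

Each unavoidable alternation thus halves the cost in this limit. For $d\ge2$, the function $\chi$ has a second corner, at $\alpha=2/(2d+1)$, which is absent without dwell times. It comes from problems in which each agent switches twice in a row.

## 5 Conclusions and future work

We have determined the optimal worst-case convergence exponent of minimax search for all dwell times, as a function of the complexity measure of [9]. One randomized algorithm attains it for every value of that measure and certifies its own loss.

The result is asymptotic and counts only node expansions. The lower-order factors are large, and we have not tested the algorithm experimentally. The finite problems that approximate $q_\star$ grow very quickly with $m$, and we have no closed form for general dwell times. Reducing these overheads is the main practical question. It also remains open whether one algorithm can match, for each individual near-optimal tree, an algorithm that is given that tree in advance.
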